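# THE WORST-CASE RATE OF FEASIBLE SQP WITH CONSTRAINT SELECTION WHEN STRICT COMPLEMENTARITY FAILS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The feasible Sequential Quadratic Programming algorithm of Lawrence and Tits, which uses only a few selected constraints in its sub-problems, converges two-step superlinearly under assumptions that include strict complementarity. Its worst-case local rate without that assumption is determined. Let the SQP direction $d^0$ be tilted with a weight of order $\|d^0\|^\nu$, $\nu\ge2$. It is shown that *(i)* on a convex polynomial program with four variables and three constraints, the minimal selection rule needs $\Omega(\epsilon^{-\nu})$ iterations to reach $\|d^0\|\le\epsilon$, from an open set of starting points and a suitable initial working set, although every Hessian estimate equals the exact Hessian at the solution, and *(ii)* $O(\epsilon^{-\nu})$ iterations suffice for all $C^3$ problems, under linear independence, second order sufficiency, and bounded, uniformly positive definite Hessian estimates.

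## 1 INTRODUCTION

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad \phi_\xi(x)\le0,\quad\forall\xi\in\Xi, \tag{DSI}$$

where $x\in\mathbb R^n$ and $\Xi$ is finite. When $(DSI)$ comes from discretizing a semi-infinite program, $\Xi$ is large, and it is natural to compute the search direction at iteration $k$ from a small *working set* $\Xi_k\subseteq\Xi$.

Panier and Tits [10], drawing on bundle methods (see [5]), showed that a first order method need only keep three kinds of constraints: the active ones, those which were binding in the last direction computation, and one which blocked the last line search. Zhou and Tits [15] carried this rule over to Sequential Quadratic Programming (SQP) for minimax problems. They added a safeguard that suspends Hessian updates after very short steps. Lawrence and Tits [6] combined both devices with the feasible SQP method of [11]. In that method the SQP direction $d^0$ is tilted into the feasible set with a weight $\rho(d^0)=O(\|d^0\|^2)$, and a second order correction in the spirit of [8] removes the Maratos effect [7]. The resulting algorithm, **FSQP-MC**, converges two-step superlinearly [6, Theorem 2].

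That theorem assumes strict complementarity. Local SQP methods that use every constraint do not need this assumption (see Bonnans [1], and [9] for more general constraints), so one may hope to remove it from [6] as well, or at least to retain a linear rate. We know of no earlier rate estimate for this selection rule in its absence. Short steps along SQP directions near a curved boundary are illustrated in [3], but such steps are what the correction is meant to prevent. Lower bounds for adaptive discretization, such as that of [13], concern other methods and the dependence on dimension.

In this paper we show that not even a linear rate survives, and we find the rate that does. The simplest of our examples is the convex program

$$\begin{array}{ll}\text{minimize}&\frac12\left[z^2+w^2+(s_1+z^2)^2+(s_2+z^2)^2\right]\\ \text{subject to}&\frac16(2z^2-w-s_1-s_2)\le0,\qquad z^2-s_1\le0,\qquad z^2-s_2\le0.\end{array}\tag{1}$$

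Its solution is the origin, where the Hessian of the Lagrangian is the identity. With that matrix and all three constraints, the method converges quadratically. With the same matrix and the minimal selection rule, started with the first and third constraints, the error after $k$ iterations is at least $ck^{-1/2}$ for an open set of starting points. This holds for every admissible choice of the parameters and of $\rho$.

The cause lies in the structure of the algorithm. It solves three quadratic programs (QPs) per iteration but remembers the binding constraints of only two. In (1), the last two constraints matter only to the third QP, which computes the correction. Each is dropped one iteration after it enters, so one of them is always left uncorrected. The step length then falls to the order of the tilt.

More generally, if $\rho(d)$ is of order $\|d\|^\nu$, we obtain a lower bound of order $\epsilon^{-\nu}$ on the number of iterations. We also prove a matching upper bound for general problems and all admissible working sets. Its proof starts from the decrease in QP values used in [5, 6, 10, 15]. To reach the sharp exponent, we compare these values along a line in the space of QP data, where their order can change only a bounded number of times.

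Section 2 recalls the algorithm, and Section 3 establishes the two bounds, with one proof deferred to an appendix. Section 4 treats arbitrary selection rules and gives a remedy. Section 5 concludes.

## 2 ALGORITHM

Let $X$ be the feasible set and $\Xi_{\rm act}(x)=\{\xi\mid\phi_\xi(x)=0\}$. The following assumptions, taken from [6], apply throughout.

**Assumption 1:** The functions $f$ and $\phi_\xi$ are of class $C^3$.

**Assumption 2:** At each $x\in X$, the gradients $\nabla\phi_\xi(x)$, $\xi\in\Xi_{\rm act}(x)$, are linearly independent.

**Assumption 3:** The set $\{x\in X\mid f(x)\le f(x_0)\}$ is compact.

**Assumption 4:** The estimates $H_k$ belong to the set $\mathcal H$ of symmetric matrices with eigenvalues in a fixed compact subinterval of $(0,\infty)$.

Given $x\in X$, $H\in\mathcal H$ and $S\subseteq\Xi$, let $d^0$ and $(d^1,\gamma)$ solve

$$\min\ \tfrac12\langle d^0,Hd^0\rangle+\langle\nabla f(x),d^0\rangle\quad\text{s.t.}\quad\phi_\xi(x)+\langle\nabla\phi_\xi(x),d^0\rangle\le0,\ \ \xi\in S,\tag{$QP^0$}$$

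$$\min\ \tfrac12\|d^1\|^2+\gamma\quad\text{s.t.}\quad\langle\nabla f(x),d^1\rangle\le\gamma,\quad\phi_\xi(x)+\langle\nabla\phi_\xi(x),d^1\rangle\le\gamma,\ \ \xi\in S.\tag{$QP^1$}$$

A constraint is *binding* in a QP if its multiplier is positive. The search direction is $d=(1-\rho(d^0))d^0+\rho(d^0)d^1$. Here $\rho:\mathbb R^n\to[0,1]$ satisfies $\rho(d)=O(\|d\|^2)$ and has a positive lower bound outside each neighborhood of $0$. For a fixed $\tau\in(2,3)$, the correction $\tilde d$ solves

$$\begin{array}{ll}\min&\tfrac12\langle d+\tilde d,H(d+\tilde d)\rangle+\langle\nabla f(x),d+\tilde d\rangle\\ \text{s.t.}&\phi_\xi(x+d)+\langle\nabla\phi_\xi(x),\tilde d\rangle\le-\|d\|^\tau,\quad\xi\in S.\end{array}\tag{$\widetilde{QP}$}$$

It is replaced by $0$ unless it exists and its norm is less than both $\|d\|$ and a fixed constant. This is the correction of [11]. (The constraint displayed in [6] has $d+\tilde d$ for $\tilde d$ and lacks the minus sign. We read this as a misprint, since [6] adopts the correction of [11] and invokes its convergence theorem.)

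**Algorithm FSQP-MC** [6]

*Parameters.* $\alpha\in(0,\frac12)$, $\beta\in(0,1)$, $\delta\in(0,1)$.

*Data.* $x_0\in X$, $H_0\in\mathcal H$, $\Xi_0\supseteq\Xi_{\rm act}(x_0)$.

*Step 1 - Directions.* Compute $d_k^0,d_k^1,\gamma_k,d_k,\tilde d_k$ from $(x_k,H_k,\Xi_k)$, stopping if $d_k^0=0$. Let $\Xi_k^b$ be the set of indices binding in $QP^0$ or $QP^1$.

*Step 2 - Line search.* Put $x_k(t)=x_k+td_k+t^2\tilde d_k$. Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ for which $x_k(t)\in X$ and

$$f(x_k(t))\le f(x_k)+\alpha t\langle\nabla f(x_k),d_k\rangle.\tag{2}$$

*Step 3 - Updates.*

(i). Set $x_{k+1}=x_k(t_k)$. If $t_k<1$ and $x_k(t_k/\beta)\notin X$, let the *blocking index* $\bar\xi_k$ be that of a constraint violated there.

(ii). Choose $\Xi_{k+1}\supseteq\Xi_{\rm act}(x_{k+1})\cup\Xi_k^b\cup\{\bar\xi_k\}$, omitting $\bar\xi_k$ if it is undefined.

(iii). If $t_k\le\delta$ and $\bar\xi_k$ is defined and not in $\Xi_k$, keep $H_{k+1}=H_k$. Otherwise choose any $H_{k+1}\in\mathcal H$. Increase $k$ and repeat.

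The *rule of memory* $L$ is the choice

$$\Xi_{k+1}=\Xi_{\rm act}(x_{k+1})\cup\Xi_k^b\cup\{\bar\xi_k,\dots,\bar\xi_{k-L+1}\},$$

where any $\bar\xi_j$ with $j<0$ is part of the data. For $L=1$ this is the *minimal rule* allowed by Step 3(ii). We measure progress by the stopping test used in [6], and write

$$K(\epsilon)=\min\{k\mid\|d_k^0\|\le\epsilon\}.$$

The letters $c$ and $C$ denote positive constants that may change from line to line.

## 3 CONVERGENCE ANALYSIS

### 3.1 Lower Bound

In this subsection we suppose that $\rho(d)=O(\|d\|^\nu)$ for some $\nu\ge2$. Every admissible $\rho$ satisfies this with $\nu=2$.

Fix integers $m\ge2$ and $M\ge1+\nu/2$. Choose $\Gamma>0$ so that $\psi(z)=\Gamma z^{2M}-mz^4$ satisfies $\psi''\ge-\frac12$. When $\nu=2$ we take $M=2$ and $\Gamma=m$, so that $\psi=0$. Let $\kappa=1/(2m+2)$ and $0\le\theta\le1/(8m)$. For $x=(z,w,s_1,\dots,s_m)$ define

$$\sigma_i(x)=s_i-z^2+\theta,\qquad\sigma(x)=\sum_{i=1}^m\sigma_i(x).$$

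Our example, with $\Xi=\{0,\dots,m\}$, is

$$\begin{array}{ll}\text{minimize}&f(x)=\frac12\Big[z^2+w^2+\sum_{i=1}^m(s_i+z^2)^2\Big]+\psi(z)\\ \text{subject to}&\phi_0(x)=-\kappa(w+\sigma(x))\le0,\\&\phi_i(x)=-\sigma_i(x)\le0,\quad i=1,\dots,m.\end{array}\tag{$E_\theta$}$$

Problem (1) is the case $m=\nu=2$, $\theta=0$.

The constraints are convex quadratics whose gradients are linearly independent everywhere. On $X$ we have $s_i+z^2\ge2z^2-\theta$, and therefore

$$\langle h,\nabla^2f(x)h\rangle\ge\tfrac14h_z^2+h_w^2+\sum_{i=1}^m\left[(2zh_z)^2+(h_i+2zh_z)^2\right]\ge\tfrac14\|h\|^2.$$

Thus $f$ is strongly convex on $X$ and Assumptions 1–3 hold. The solution is $x^*=0$, with $\nabla f(0)=0$ and $\nabla^2f(0)=I$. If $\theta=0$, all constraints are active there with zero multipliers. If $\theta>0$, none is active, so strict complementarity holds.

We first study a single iteration with $H=I$. Write $x(t)=x+td+t^2\tilde d$ and $p=-\nabla f(x)=-x+O(\|x\|^2)$. The symbols $O$ and $o$ refer to $x\to0$, uniformly in $S$, $\theta$ and $t\in[0,1]$. Define the linearized slacks

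$$\ell_i(h)=-\phi_i(x)-\langle\nabla\phi_i(x),h\rangle.$$

With $b_0=\kappa m$ and $b_i=1$ for $i\ge1$, we have exactly $-\phi_i(x+h)=\ell_i(h)-b_ih_z^2$. Since

$$p_z=-z\left(1+2\sigma-2m\theta+2M\Gamma z^{2M-2}\right),\qquad p_w=-w,\qquad p_i=-s_i-z^2,$$

substitution gives

$$\ell_i(p)=b_i\ell\quad(i=0,\dots,m),\qquad\text{where}\quad\ell=\theta(1-4mz^2)+4z^2\sigma+4M\Gamma z^{2M}.\tag{3}$$

**Lemma 1** *Let $x\in X\setminus\{0\}$ be small enough, $H=I$ and $S\subseteq\Xi$. Then $d^0=p$, no constraint is binding in $QP^0$, and*

$$d=p+O(\|x\|^{\nu+2}),\qquad\tilde d=O(\|x\|^2).$$

*Moreover, for every $t\in(0,1]$, condition (2) holds and $\phi_i(x(t))<0$ for all $i\in S$.*

**Proof:** We have $\ell\ge0$, so the unconstrained minimizer $p$ is feasible for $QP^0$. By linear independence, all multipliers vanish.

In $QP^1$, the inequalities $\frac12\|d^1\|^2\le-\gamma\le\|p\|\|d^1\|$ give $|\gamma|\le2\|p\|^2$. Let $\lambda_i$, $i\in S$, be the constraint multipliers and $\Lambda$ their sum. The multiplier of the remaining inequality is $1-\Lambda$, and

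$$d^1=p-\sum_{i\in S}\lambda_i(\nabla\phi_i(x)+p).\tag{4}$$

Complementarity and (3) yield

$$|\gamma|\Lambda=\sum_{i\in S}\lambda_i\ell_i(d^1)\ge\Big\|\sum_{i\in S}\lambda_i\nabla\phi_i(x)\Big\|^2-C\|x\|\Lambda^2\ge c\Lambda^2.$$

Hence $\Lambda=O(\|x\|^2)$ and $d^1=p+O(\|x\|^2)$, which gives the estimate for $d$.

In $\widetilde{QP}$, the vector $q=d+\tilde d-p$ is the least-norm solution of

$$-\langle\nabla\phi_i(x),q\rangle\ge b_i(d_z^2-\ell)+\|d\|^\tau,\qquad i\in S.\tag{5}$$

By linear independence, $q$ exists and is $O(\|x\|^2)$. The same is true of $\tilde d$, which is therefore not discarded.

The vector $td+t^2\tilde d$ is the convex combination of $0$, $d$ and $d+\tilde d$ with weights $1-t$, $t(1-t)$ and $t^2$. Thus, for every $i\in\Xi$,

$$-\phi_i(x(t))=-(1-t)\phi_i(x)+t(1-t)\ell_i(d)+t^2\left[\ell_i(d+\tilde d)-b_id_z^2+O(\|x\|^3)\right].\tag{6}$$

If $i\in S$, then $\ell_i(d)\ge0$ and the bracket is at least $\|d\|^\tau-C\|x\|^3>0$. Finally,

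$$f(x(t))-f(x)=-t\|x\|^2(1-t/2+o(1)),\qquad\langle\nabla f(x),d\rangle=-\|x\|^2(1+o(1)),$$

so (2) follows from $\alpha<\frac12$. □

Taking $S=\Xi$ gives $t_k=1$ and the following benchmark.

**Corollary 1** *If $\Xi_k=\Xi$ and $H_k=I$ for all $k$, then $\|x_{k+1}\|\le C\|x_k\|^2$ from every feasible starting point near $0$, uniformly in $\theta$.*

We next examine the constraints left out of $S$, for points in

$$\mathcal R=\{x\in X\mid z>0,\ \|x\|\le2z,\ \theta\le z^{\nu+2}\}.$$

**Lemma 2** *Let $x\in\mathcal R$ be small enough and $H=I$. Suppose $S$ omits exactly $r$ of the indices $1,\dots,m$.*

*(i) If $0\in S$, then constraint $0$ is binding in $QP^1$, no other index of $S$ is, and $\ell_i(d)\ge0$ for all $i\in\Xi$.*

*(ii) For $i=1,\dots,m$ we have $\ell_i(d)\le4z^2\sigma+Cz^{\nu+2}$ and*

$$\sigma_i(x(t))=(1-t)\sigma_i(x)+t(1-t)\ell_i(d)-t^2z^2(\pi_i+o(1)).\tag{7}$$

*Here $\pi_i=0$ for $i\in S$. For $i\notin S$, $\pi_i=1/(r+1)$ if $0\in S$, and $\pi_i=1$ otherwise.*

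*(iii) For $t\le\frac14$, the first coordinate $z(t)$ of $x(t)$ satisfies*

$$\tfrac12tz\le z-z(t)\le2tz,\qquad\left\|\frac{x(t)}{z(t)}-\frac xz\right\|\le C(z-z(t)).$$

**Proof:** On $\mathcal R$, (3) gives $\ell=4z^2\sigma+O(z^{\nu+2})=O(z^3)$.

For (i), first take $S=\{0\}$. Since $\Lambda<1$, we have $\gamma=\langle\nabla f(x),d^1\rangle=-\|x\|^2(1+o(1))$. As $\ell_0(p)=O(z^3)<|\gamma|$, necessarily $\lambda_0>0$. By (4),

$$|\gamma|=\ell_0(d^1)=\lambda_0\kappa^2(m+1+o(1))+O(z^3).$$

For $i\ge1$, (4) and $\kappa(m+1)=\frac12$ then give

$$\ell_i(d^1)=\lambda_0\kappa(1+o(1))+O(z^3)=(2+o(1))|\gamma|.$$

This solution satisfies all other constraints of $QP^1$ strictly, so it is the solution for every $S\ni0$. Both $\ell_i(d^0)$ and $\ell_i(d^1)$ are nonnegative, hence so is $\ell_i(d)$.

The first claim in (ii) follows from Lemma 1. The least-norm solution of a system with linearly independent rows depends continuously on the data. Dividing (5) by $z^2$, we obtain $q=z^2(\bar q+o(1))$, where $\bar q$ has least norm subject to

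$$\bar q_i\ge1\quad(i\in S\setminus\{0\}),\qquad\bar q_w+\sum_{i=1}^m\bar q_i\ge m\quad(\text{if }0\in S).$$

The solution has $\bar q_i=1$ for $i\in S\setminus\{0\}$. The component $\bar q_w$ and the $r$ omitted components equal $r/(r+1)$ if $0\in S$, and $0$ otherwise. The bracket in (6) is $z^2(\bar q_i-1+o(1))$, which proves (7).

Part (iii) follows from $x(t)=(1-t)x+O(tz^2)$. □

The starting points will be taken from the nonempty open set

$$\mathcal O_\theta=\{x\mid0<w<z<\bar z,\quad0<\sigma_i(x)<z^{2\nu+2},\ i=1,\dots,m\}\subset X,$$

with $\bar z$ small. For each integer $k$, let $i_k\in\{1,\dots,m\}$ be congruent to $k+1$ modulo $m$.

**Theorem 1** *Suppose $\rho(d)=O(\|d\|^\nu)$. There exist $\bar z,C>0$, independent of $\theta$ and of the Hessian update formula, with the following property. Apply* **FSQP-MC** *to $(E_\theta)$ with $x_0\in\mathcal O_\theta$, $H_0=I$, $\Xi_0=\Xi\setminus\{1\}$, and the rule of memory $m-1$, initialized by $\bar\xi_j=i_j$ for $j<0$. Then*

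$$K(\epsilon)\ge\frac{(2\epsilon)^{-\nu}-z_0^{-\nu}}{C}\qquad\text{for all }\epsilon>0\text{ with }\epsilon^{\nu+2}\ge\theta.\tag{8}$$

*If $\theta=0$, then $H_k=I$ for all $k$, $x_k\to0$, $t_k\to0$, and*

$$\|x_k\|\ge(z_0^{-\nu}+Ck)^{-1/\nu}.$$

**Proof:** Define $\omega\in(0,1)$ by $\omega^m=1-\beta^2/3$, and put

$$P_k=\sum_{j=0}^{m-1}\omega^{-j}\sigma_{i_{k+j}}(x_k)\ \ge\ \sigma(x_k).$$

We show by induction that, as long as $z_k^{\nu+2}\ge\theta$,

$$x_k\in\mathcal R,\qquad H_k=I,\qquad\Xi_k=\Xi\setminus\{i_k\},\qquad P_k\le Bz_k^{2\nu+2},\tag{9}$$

and that $\bar\xi_k=i_k$ and $t_k\le\frac14$. The constant $B\ge m\omega^{-m}$ is chosen below, and $\bar z$ is chosen after $B$. For small $\bar z$, (9) holds at $k=0$. Assume it holds at $k$, and write $z=z_k$, $t=t_k$, $i=i_k$.

*The step is short.* We have $\pi_i=\frac12$. Feasibility of $x_{k+1}$ and Lemma 2(ii) give

$$\tfrac13t^2z^2\le P_k+Ct(z^2P_k+z^{\nu+2}).$$

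By Young's inequality,

$$t^2z^2\le C(P_k+z^{2\nu+2}),\tag{10}$$

with $C$ independent of $B$. Thus $t\le C\sqrt{B+1}\,z^\nu\le\min\{\delta,\beta/4\}$ for small $\bar z$.

*The working set rotates.* By Lemma 1, only constraint $i$ can have caused the rejection of $t/\beta$. Hence $\bar\xi_k=i\notin\Xi_k$, and Step 3(iii) keeps $H_{k+1}=I$. Lemmas 1 and 2(i) give $\Xi_{\rm act}(x_{k+1})\subseteq\{i\}$ and $\Xi_k^b=\{0\}$. Therefore

$$\Xi_{k+1}=\{0,i_k,\dots,i_{k-m+2}\}=\Xi\setminus\{i_{k+1}\}.$$

*The slacks stay small.* Apply (7) at the rejected value $t/\beta\le\frac14$. Since $\ell_i(d_k)\ge0$, we get $\frac34\sigma_i(x_k)\le(t/\beta)^2z^2(\frac12+o(1))$, and so

$$t^2z^2\ge\beta^2\sigma_i(x_k).\tag{11}$$

At the accepted value $t$, (7) now gives

$$\begin{aligned}\sigma_i(x_{k+1})&\le\omega^m\sigma_i(x_k)+t\ell_i(d_k),\\ \sigma_j(x_{k+1})&\le\sigma_j(x_k)+t\ell_j(d_k)+o(1)t^2z^2\qquad(j\ne i).\end{aligned}$$

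In passing from $P_k$ to $P_{k+1}$, the weight of index $i$ is multiplied by $\omega^{1-m}$ and every other weight by $\omega$. Consequently

$$P_{k+1}\le\omega P_k+Ct(z^2P_k+z^{\nu+2})+o(1)t^2z^2.$$

Use $tz^{\nu+2}\le\eta t^2z^2+z^{2\nu+2}/(4\eta)$ with a small fixed $\eta$, and then (10). For small $\bar z$ this yields

$$P_{k+1}\le\tfrac12(1+\omega)P_k+C_1z^{2\nu+2},$$

where $C_1$ is independent of $B$. Choose $B>2C_1/(1-\omega)$. Since $z_{k+1}\ge(1-2t)z=(1-o(1))z$, we obtain $P_{k+1}\le Bz_{k+1}^{2\nu+2}$.

Summing the last estimate of Lemma 2(iii) over the iterations gives $\|x_{k+1}/z_{k+1}-x_0/z_0\|\le Cz_0$. As $\|x_0\|\le\frac32z_0$, it follows that $\|x_{k+1}\|\le2z_{k+1}$. This completes the induction.

From $z_{k+1}\ge z_k(1-Cz_k^\nu)$ we get $z_k^{-\nu}\le z_0^{-\nu}+Ck$, with a new $C$. For every $k$ not exceeding the right side of (8), it follows inductively that $z_k\ge2\epsilon$. Then (9) applies and $\|d_k^0\|\ge\frac34z_k>\epsilon$, which proves (8).

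When $\theta=0$ the induction never ends, and it remains to show that $z_k\to0$. Otherwise $\sum t_k<\infty$ by Lemma 2(iii), and $\rho(d_k^0)|\gamma_k|\ge c$. Since $i_{k+1}\in\Xi_k$, (6) gives $\sigma_{i_{k+1}}(x_{k+1})\ge ct_k$. Then (11) gives $t_{k+1}^2\ge ct_k$, which is incompatible with $t_k\to0$. □

For $m=2$ the theorem concerns the minimal rule. Larger $m$ shows that no fixed memory for blocking indices avoids the slowdown. The effect also persists near degenerate problems. For small $\theta>0$ strict complementarity holds, yet from $z_0\ge\bar z/2$ the algorithm needs $\Omega(\theta^{-\nu/(\nu+2)})$ iterations to reach the tolerance $\theta^{1/(\nu+2)}$. The method of Corollary 1 needs $O(\log\log(1/\theta))$.

### 3.2 Upper Bound

We return to the general problem $(DSI)$ and consider an infinite run with arbitrary admissible working sets. Let $\mathcal L(x,\lambda)=f(x)+\sum_\xi\lambda_\xi\phi_\xi(x)$.

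**Assumption 5:** Along some subsequence, $d_k^0\to0$ and $x_k$ tends to a KKT point $x^*$, with multiplier $\lambda^*$, at which the second order sufficiency condition holds. That is, with $A=\Xi_{\rm act}(x^*)$, $A_+=\{\xi\mid\lambda_\xi^*>0\}$ and $W=\nabla^2_{xx}\mathcal L(x^*,\lambda^*)$, we have $\langle h,Wh\rangle>0$ for all $h\ne0$ such that

$$\langle\nabla\phi_\xi(x^*),h\rangle\le0\quad(\xi\in A),\qquad\langle\nabla\phi_\xi(x^*),h\rangle=0\quad(\xi\in A_+).$$

The global analysis of [6, Proposition 1 and Lemma 6] supplies a subsequence along which $d_k^0\to0$ and $x_k$ tends to a KKT point. The substance of Assumption 5 is thus the second order condition. We allow $A_+\ne A$.

As in [6], let $v_k^0$ and $v_k^1$ be the negatives of the optimal values of $QP^0$ and $QP^1$. Put

$$v_k=v_k^0+v_k^1,\qquad e_k=\|d_k^0\|,\qquad F_k=f(x_k)-f(x^*).$$

Writing $g=\nabla f(x)$, $a_\xi=\nabla\phi_\xi(x)$ and $\varphi_\xi=\phi_\xi(x)$, QP duality gives

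$$\begin{aligned}v^0&=\min_{\lambda^0\ge0}\ \tfrac12\Big\|g+\sum_{\xi\in S}\lambda^0_\xi a_\xi\Big\|_{H^{-1}}^2-\sum_{\xi\in S}\lambda^0_\xi\varphi_\xi,\\ v^1&=\min_{\lambda^1\ge0,\ \sum\lambda^1_\xi\le1}\ \tfrac12\Big\|g+\sum_{\xi\in S}\lambda^1_\xi(a_\xi-g)\Big\|^2-\sum_{\xi\in S}\lambda^1_\xi\varphi_\xi.\end{aligned}\tag{12}$$

At the minimizers, the vectors inside the norms are $-Hd^0$ and $-d^1$. In particular $v^0\ge c\|d^0\|^2$, $v^1\ge\frac12\|d^1\|^2$, and $v^1\le-\gamma\le2v^1$.

**Lemma 3** *Under Assumption 5, $x_k\to x^*$, $v_k\to0$ and $\lambda_k^0\to\lambda^*$. For large $k$, $A_+\subseteq\Xi_k^b\subseteq A$, and the constraints outside $A$ hold strictly on the arc $x_k(t)$, $t\in[0,1]$.*

**Proof:** If $x_k$ is near $x^*$ and $d_k^0$ is small, only constraints in $A$ can be binding in $QP^0$. Assumption 2 then implies that $\lambda_k^0$ is near $\lambda^*$, so $A_+\subseteq\Xi_k^b$. This applies to the late terms of the subsequence in Assumption 5.

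Whenever $A_+\subseteq\Xi_k$, we may substitute $\lambda^0=\lambda^*$ and $\lambda^1=\lambda^*/(1+\sum\lambda_\xi^*)$ in (12). This gives $v_k\le C\|x_k-x^*\|$. Hence, if also $\|x_k-x^*\|\le r$ with $r$ small, then $A_+\subseteq\Xi_{k+1}$ and $\|x_{k+1}-x^*\|\le r+C\sqrt r$.

Second order sufficiency implies quadratic growth, $f(x)-f(x^*)\ge c\|x-x^*\|^2$, for feasible $x$ near $x^*$. Since $F_k$ decreases to $0$, for large $k$ the bound on $x_{k+1}$ improves to $\|x_{k+1}-x^*\|\le r$. By induction, both $A_+\subseteq\Xi_k$ and $\|x_k-x^*\|\le r$ persist. Quadratic growth now gives $x_k\to x^*$. Therefore $v_k$, $\gamma_k$ and all directions tend to zero, and the remaining claims follow. □

For large $k$ we may thus replace $\Xi_k$ by $S_k=\Xi_k\cap A$ in (12). We regard

$$D=\big(g,(a_\xi)_{\xi\in A},(\varphi_\xi)_{\xi\in A}\big)$$

as an independent variable, write $D(x)$ for its value at $x$, and put $D_k=D(x_k)$. Let $\Psi(D,H,y)$ be the sum of the two objectives in (12), where $y=(\lambda^0,\lambda^1)\in\mathbb R^A\times\mathbb R^A$. For $A_+\subseteq S\subseteq A$, let $V(D,H,S)$ be the minimum of $\Psi$ over the feasible $y$ supported in $S$.

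At $D(x^*)$ the vectors $a_\xi$ are linearly independent, and so are the vectors $a_\xi-g$. Indeed, $\sum u_\xi(a_\xi-g)=0$ implies $u+(\sum u_\xi)\lambda^*=0$. Summing the components gives $\sum u_\xi=0$, hence $u=0$.

It follows that $\Psi$ is strongly convex in $y$, uniformly for $H\in\mathcal H$ and for $D$ in a closed ball $\mathcal D$ about $D(x^*)$. Its minimizer $y(D,H,S)$ is therefore uniformly bounded and uniformly Lipschitz in $D$. At $D(x^*)$ it equals $(\lambda^*,\lambda^*/(1+\sum\lambda^*_\xi))$. Shrinking $\mathcal D$, we may assume $1-\sum\lambda^1_\xi\ge c$, so that $\gamma=\langle g,d^1\rangle$. Thus $d^0$, $d^1$ and $\gamma$ are Lipschitz functions of $(D,y)$.

The next lemma collects the estimates we need. Its last part is a standard type of error bound (cf. [2, 4]).

**Lemma 4** *Under Assumption 5, for large $k$:*

*(i) $ce_k^2\le v_k\le Ce_k$, $\ \gamma_k\le-cv_k$, and $\langle\nabla f(x_k),d_k\rangle\le-cv_k$;*

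*(ii) $d_k=d_k^0+O(e_k^2)$, $\ \tilde d_k=O(e_k^2)$, and $\tilde d_k$ solves $\widetilde{QP}$;*

*(iii) $\|x_k-x^*\|\le Ce_k$ and $F_k\le Cv_k$.*

**Proof:** Both terms of each objective in (12) are nonnegative at $D_k$. Substitute $\lambda_k^0/(1+\sum\lambda^0_{k,\xi})$ in the second problem and $\lambda_k^1/(1-\sum\lambda^1_{k,\xi})$ in the first. This shows $cv_k^0\le v_k^1\le Cv_k^0$. Part (i) then follows from $v_k^0\le-\langle\nabla f(x_k),d_k^0\rangle\le Ce_k$ and $\langle\nabla f(x_k),d_k^1\rangle\le\gamma_k\le-v_k^1$.

The first claim in (ii) holds because $\rho(d_k^0)=O(e_k^2)$. In the variable $d_k+\tilde d$, problem $\widetilde{QP}$ is $QP^0$ with each $\varphi_\xi$ changed by $O(e_k^2)$. Its solution for the set $S_k$ is thus $d_k^0+O(e_k^2)$, and this satisfies the constraints outside $A$ strictly. This proves (ii).

If the first bound in (iii) fails, there is a subsequence with $e_k=o(\|x_k-x^*\|)$. We may assume that along it $(x_k-x^*)/\|x_k-x^*\|\to h$ and that $QP^0$ has a fixed binding set $B$, with $A_+\subseteq B\subseteq A$. Feasibility gives $\langle\nabla\phi_\xi(x^*),h\rangle\le0$ on $A$. Equality holds on $B$, where $\phi_\xi(x_k)=O(e_k)$. Also,

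$$O(e_k)=\nabla_x\mathcal L(x_k,\lambda_k^0)=\sum_{\xi\in B}(\lambda^0_{k,\xi}-\lambda^*_\xi)\nabla\phi_\xi(x^*)+W(x_k-x^*)+o(\|x_k-x^*\|).$$

Taking the inner product with $h$ and dividing by $\|x_k-x^*\|$ yields $\langle h,Wh\rangle=0$ in the limit, contrary to Assumption 5. Finally, since $\mathcal L(x^*,\lambda_k^0)=f(x^*)$,

$$F_k=\mathcal L(x_k,\lambda_k^0)-\mathcal L(x^*,\lambda_k^0)-\sum_\xi\lambda^0_{k,\xi}\phi_\xi(x_k)\le Ce_k^2+v_k^0\le Cv_k.\qquad\square$$

The main step is to rule out long runs of very short steps. The proof is given in the appendix.

**Proposition 1** *Suppose Assumption 5 holds and $\rho(d)\ge c\|d\|^\nu$ near $0$, where $\nu\ge2$. There exist $\chi>0$ and integers $N,k_0$ such that any $N$ consecutive iterations after $k_0$ include one with*

$$t_j>\chi e_j^{\nu-2}v_j.\tag{13}$$

**Theorem 2** *Suppose Assumptions 1–5 hold and $\rho(d)\ge c\|d\|^\nu$ near $0$, where $\nu\ge2$. Then, for any admissible choice of working sets,*

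$$K(\epsilon)=O(\epsilon^{-\nu}),\qquad\min_{j\le k}\|x_j-x^*\|=O(k^{-1/\nu}).$$

*If $\nu=2$, then also $F_k=O(1/k)$ and $\|x_k-x^*\|=O(k^{-1/2})$.*

**Proof:** At a late iteration satisfying (13), condition (2) and Lemma 4(i) give

$$F_{j+1}\le F_j-ce_j^{\nu-2}v_j^2.\tag{14}$$

Put $G_j=F_j+\epsilon^2$. If $j<K(\epsilon)$, then $e_j>\epsilon$, and Lemma 4 gives $v_j\ge cG_j$. So (14) implies $1/G_{j+1}\ge1/G_j+c\epsilon^{\nu-2}$. The sequence $1/G_j$ is nondecreasing and bounded by $\epsilon^{-2}$, so there are at most $C\epsilon^{-\nu}$ such iterations. Proposition 1 now bounds $K(\epsilon)$, and Lemma 4(iii) gives the second claim.

If $\nu=2$, (14) shows that $1/F_j$ increases by a fixed amount in every $N$ late iterations. Hence $F_k=O(1/k)$, and quadratic growth completes the proof. □

The runs of Theorem 1 with $\theta=0$ satisfy Assumptions 1–5, so the two bounds meet.

**Corollary 2** *Let $c\|d\|^\nu\le\rho(d)\le C\|d\|^\nu$ near $0$. Under Assumptions 1–5, every run of* **FSQP-MC** *has $K(\epsilon)=O(\epsilon^{-\nu})$. The order $\epsilon^{-\nu}$ is attained by the minimal rule on a fixed convex polynomial program in $\mathbb R^4$, from an open set of starting points, with $H_k=W$ for all $k$.*

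## 4 EXTENSION TO OTHER SELECTION RULES

Step 3(ii) permits heuristics that enlarge the working set. We now show that no heuristic improves the worst case on $(E_0)$ unless it includes all of the constraints $1,\dots,m$ at once. The rule may use complete knowledge of the problem. In contrast to Theorem 1, the starting point here depends on $\epsilon$.

**Theorem 3** *Suppose $\rho(d)=O(\|d\|^\nu)$. There is $c>0$ such that the following holds for all small $\epsilon$. Apply* **FSQP-MC** *to $(E_0)$ with $H_0=I$ and $x_0\in\mathcal O_0$, where $2\epsilon<z_0<3\epsilon$. If $\{1,\dots,m\}\not\subseteq\Xi_k$ for every $k$, then $K(\epsilon)\ge c\epsilon^{-\nu}$.*

**Proof:** Suppose that

$$\sum_{j<k}t_j\le\min\{\delta,\tfrac18\},\tag{15}$$

as is the case for $k=0$. Applying Lemmas 1 and 2(iii) successively to $j=0,\dots,k-1$, we see that each of these steps is blocked by a constraint outside $\Xi_j$. Hence, for $j\le k$, we have $H_j=I$, $x_j\in\mathcal R$ and $\frac34z_0\le z_j\le z_0$. In particular $\|d_j^0\|\ge\frac34z_j>\epsilon$.

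In Lemma 2(ii), $\sum_i\pi_i\ge\frac12$ whenever $r\ge1$. Summing (7) over $i$ and using $4mz_j^2\le1$ gives

$$\sigma(x_{j+1})\le\sigma(x_j)+Ct_jz_j^{\nu+2}-\tfrac13t_j^2z_j^2\le\sigma(x_j)+C\epsilon^{2\nu+2}-\tfrac16t_j^2\epsilon^2.$$

Since $\sigma(x_0)\le C\epsilon^{2\nu+2}$ and $\sigma(x_{k+1})\ge0$, we obtain $\sum_{j\le k}t_j^2\le C(k+1)\epsilon^{2\nu}$. By the Cauchy–Schwarz inequality, $\sum_{j\le k}t_j\le C(k+1)\epsilon^\nu$. So (15) passes from $k$ to $k+1$ as long as $k+1\le c\epsilon^{-\nu}$. □

Conversely, including every constraint active at the solution removes the slowdown, whatever the accuracy of $H_k$.

**Proposition 2** *If Assumptions 1–5 hold and $A\subseteq\Xi_k$ for all large $k$, then $K(\epsilon)=O(\log(1/\epsilon))$.*

**Proof:** For $\xi\in A$, Taylor expansion and Lemma 4(ii) give

$$\begin{aligned}\phi_\xi(x_k(t))={}&(1-t)\phi_\xi(x_k)+t(1-t)\left[\phi_\xi(x_k)+\langle\nabla\phi_\xi(x_k),d_k\rangle\right]\\&+t^2\left[\phi_\xi(x_k+d_k)+\langle\nabla\phi_\xi(x_k),\tilde d_k\rangle+O(e_k^3)\right].\end{aligned}$$

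For large $k$ each term is nonpositive, so the whole arc is feasible. Also $f(x_k(t))\le f(x_k)+t\langle\nabla f(x_k),d_k\rangle+Ct^2e_k^2$. By Lemma 4(i), (2) holds for all $t$ below a fixed constant, so $t_k\ge c$. Thus $F_k-F_{k+1}\ge cv_k\ge c(F_k+e_k^2)$, and both $F_k$ and $e_k$ are bounded by geometrically decreasing sequences. □

Assumption 2 gives $|A|\le n$. The hypothesis of Proposition 2 is therefore met by adding to $\Xi_k$ the $n$ constraints with the largest values at $x_k$, a device familiar from constraint reduction [12]. The identification techniques of [2] pursue the same goal. Theorem 3, in which $n=m+2$, shows that working sets of at most $n-3$ constraints cannot give a logarithmic bound uniformly near the solution.

## 5 CONCLUSIONS

Without strict complementarity, the worst-case local iteration count of **FSQP-MC** is of the order of the reciprocal of the tilting weight at the stopping tolerance, for weights of order $\|d^0\|^\nu$. The requirement $\rho(d)=O(\|d\|^2)$, imposed to obtain superlinear convergence, rules out any guarantee better than $\epsilon^{-2}$ for the minimal rule. Exact second order information at the solution does not help, nor does a fixed memory for blocking constraints. Adding the $n$ most nearly active constraints restores at least a linear rate.

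These results concern the algorithm analyzed in [6], in exact arithmetic. We make no claim about the code CFSQP, which uses a different $QP^1$ and further heuristics. The constants in Theorem 2 depend on the problem and the run, and are not claimed to be uniform under refinement of a discretization.

## REFERENCES

[1] J. F. Bonnans. Local analysis of Newton-type methods for variational inequalities and nonlinear programming. *Appl. Math. Optim.*, 29:161–186, 1994.

[2] F. Facchinei, A. Fischer, and C. Kanzow. On the accurate identification of active constraints. *SIAM J. Optim.*, 9:14–32, 1998.

[3] H. Fendl and H. Schichl. A feasible second order bundle algorithm for nonsmooth, nonconvex optimization problems with inequality constraints: I. Derivation and convergence. arXiv:1506.07937, 2015.

[4] W. W. Hager and M. S. Gowda. Stability in the presence of degeneracy and error estimation. *Math. Programming*, 85:181–192, 1999.

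[5] K. C. Kiwiel. *Methods of Descent for Nondifferentiable Optimization*. Springer-Verlag, Berlin, 1985.

[6] C. T. Lawrence and A. L. Tits. Feasible sequential quadratic programming for finely discretized problems from SIP. In R. Reemtsen and J.-J. Rückmann, editors, *Semi-Infinite Programming*, pages 159–193. Kluwer, 1998.

[7] N. Maratos. *Exact Penalty Function Algorithms for Finite Dimensional and Control Optimization Problems*. PhD thesis, Imperial College, London, 1978.

[8] D. Q. Mayne and E. Polak. A superlinearly convergent algorithm for constrained optimization problems. *Math. Programming Study*, 16:45–61, 1982.

[9] A. Mohammadi, B. Mordukhovich, and E. Sarabi. Stability of KKT systems and superlinear convergence of the SQP method under parabolic regularity. arXiv:1910.06894, 2019.

[10] E. R. Panier and A. L. Tits. A globally convergent algorithm with adaptively refined discretization for semi-infinite optimization problems arising in engineering design. *IEEE Trans. Automat. Control*, 34:903–908, 1989.

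[11] E. R. Panier and A. L. Tits. On combining feasibility, descent and superlinear convergence in inequality constrained optimization. *Math. Programming*, 59:261–276, 1993.

[12] A. L. Tits, P.-A. Absil, and W. P. Woessner. Constraint reduction for linear programs with many inequality constraints. *SIAM J. Optim.*, 17:119–146, 2006.

[13] E. M. Turan, J. Jäschke, and R. Kannan. Bounding-focused discretization methods for the global optimization of nonconvex semi-infinite programs. arXiv:2303.00219, 2023.

[14] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[15] J. L. Zhou and A. L. Tits. An SQP algorithm for finely discretized continuous minimax problems and other minimax problems with many objective functions. *SIAM J. Optim.*, 6:461–487, 1996.

## APPENDIX A

## PROOFS

We use two facts about semialgebraic sets [14, Chapters 2 and 3]. First, a set defined by a first order formula in polynomial inequalities is semialgebraic. Second, if $Z\subseteq\mathbb R^p\times\mathbb R$ is semialgebraic, then each fiber $\{T\mid(u,T)\in Z\}$ is a union of intervals whose number is bounded independently of $u$. Single points count as intervals.

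**Lemma 5** *There is an integer $R$ with the following property. Let $H\in\mathcal H$, and let $\hat D$ be an affine map from an interval into $\mathcal D$. Then the interval can be partitioned into at most $R$ intervals, on each of which every difference*

$$V(\hat D(T),H,S)-V(\hat D(T),H,S'),\qquad A_+\subseteq S,S'\subseteq A,$$

*has constant sign (positive, negative or zero).*

**Proof:** By the first fact, $V(\cdot,\cdot,S)$ is semialgebraic on $\mathcal D\times\mathcal H$. Apply the second fact to each of the finitely many sign patterns, with $u$ consisting of $H$ and the coefficients of $\hat D$. □

**Lemma 6** *Let $j$ be large, $H=H_j$, and $\Delta_j=\|y(D_j,H,S_j)-y(D_j,H,S_{j+1})\|$. Then, for all $D\in\mathcal D$,*

$$V(D,H,S_j)-V(D,H,S_{j+1})\ge c\Delta_j^2-C\|D-D_j\|^2.\tag{A.1}$$

**Proof:** Call the left side $\Phi(D)$. Since binding constraints are retained, $y(D_j,H,S_j)$ is feasible for the minimization defining $V(D_j,H,S_{j+1})$. Strong convexity gives $\Phi(D_j)\ge c\Delta_j^2$.

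The minimizers are unique and continuous in $D$, so $\nabla_DV(D,H,S)=\nabla_D\Psi(D,H,y(D,H,S))$. Hence

$$\|\nabla\Phi(D)\|\le C\|y(D,H,S_j)-y(D,H,S_{j+1})\|\le C(\Delta_j+\|D-D_j\|).$$

Integrate from $D_j$ to $D$ and apply Young's inequality. □

**Proof of Proposition 1.** Put $N=R\,2^{|A|}+1$, and call iteration $j$ *short* if (13) fails. All indices below are large enough that Lemmas 3, 4 and 6 apply and $e_j,v_j\le1$. The constants may depend on $N$ but not on $\chi\in(0,1]$, which will be chosen small.

*A short iteration keeps the matrix and changes the multipliers.* Let $j$ be short. Since $v_j\to0$, we have $t_j\le\min\{\delta,\beta\}$, so the trial value $t=t_j/\beta$ was rejected. By Lemma 4(ii), the values of $f$ and $\phi_\xi$ at $x_j(t)$ differ from their first order expansions along $td_j$ by $O(t^2e_j^2)$. Moreover $te_j^2\le\chi e_j^\nu v_j/\beta$. For small $\chi$, Lemma 4(i) shows that (2) holds at $t$. There is therefore a blocking index $\xi=\bar\xi_j$, and it lies in $A$.

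Put $u=\phi_\xi(x_j)+\langle\nabla\phi_\xi(x_j),d_j\rangle$. As $\phi_\xi(x_j)\le0$, we have $0<\phi_\xi(x_j(t))\le tu+Ct^2e_j^2$. Hence

$$u\ge-C\chi e_j^\nu v_j.\tag{A.2}$$

If $\xi$ belonged to $\Xi_j$, the constraints of $QP^0$ and $QP^1$ would give $u\le\rho(d_j^0)\gamma_j\le-ce_j^\nu v_j$. For small $\chi$ this contradicts (A.2). So $\xi\notin\Xi_j$, and $H_{j+1}=H_j$.

Now solve the two QPs at $(x_j,H_j)$ with the set $S_{j+1}$, which contains $\xi$. Their solutions differ from $(d_j^0,d_j^1,\gamma_j)$ by $O(\Delta_j)$. Thus $u\le\rho(d_j^0)\gamma_j+C\Delta_j$, and (A.2) gives, for small $\chi$,

$$\Delta_j\ge ce_j^\nu v_j.\tag{A.3}$$

*Between repetitions of a working set, the path is nearly straight.* Suppose $N$ consecutive iterations are short. They share one matrix $H$, which we drop from the notation. Some set occurs as $S_j$ at $R+1$ of them, say $j_0<\dots<j_R$. Let $e$ and $v$ be the maxima of $e_j$ and $v_j$ over $J=\{j_0,j_0+1,\dots,j_R\}$, and put $\eta=\chi e^{\nu-1}v$. Each step has length at most $Ct_je_j\le C\eta$, so $\|D_j-D_{j_0}\|\le C\eta$ on $J$.

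Sum (A.1) over $j_0\le j<j_R$ with $D=D_{j_0}$. The left side telescopes to zero, so each $\Delta_j$ in the sum is at most $C\eta$. By Lipschitz continuity, the multipliers $y(D_j,S_j)$ vary by at most $C\eta$ over $J$, and hence so do $d_j^0$ and $v_j$. Since $\eta\le\chi\min\{e,v\}$, for small $\chi$ we obtain

$$e_j\ge e/2,\qquad v_j\ge v/2\qquad(j\in J).\tag{A.4}$$

Lemma 4(i) gives $v\le Ce$, so $\eta\le Ce^2$. With $\bar d=d^0_{j_0}$, Lemma 4(ii) then yields $d_j+t_j\tilde d_j=\bar d+O(e^2)$ on $J$. Put $T_j=\sum_{i=j_0}^{j-1}t_i$, so that $T_j\le N\chi e^{\nu-2}v$. Then

$$x_j=x_{j_0}+T_j\bar d+O(T_je^2).$$

The map $x\mapsto D(x)$ is of class $C^2$ by Assumption 1. Define $\hat D(T)=D_{j_0}+T\,D'(x_{j_0})\bar d$ for $0\le T\le T_{j_R}$. For large $j_0$ its values lie in $\mathcal D$, and Taylor's theorem gives

$$\|D_j-\hat D(T_j)\|\le C(T_j+T_j^2)e^2\le C\chi e^\nu v.\tag{A.5}$$

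*The repetitions are impossible.* Apply (A.1) with $D=\hat D(T_j)$. By (A.3)–(A.5), for small $\chi$,

$$V(\hat D(T_j),S_j)-V(\hat D(T_j),S_{j+1})\ge(c-C\chi^2)(e^\nu v)^2>0\qquad(j_0\le j<j_R).\tag{A.6}$$

Among the $R+1$ numbers $T_{j_0},\dots,T_{j_R}$, two lie in the same interval of the partition in Lemma 5, say $T_{j_a}<T_{j_b}$. That interval also contains every $T_j$ between them. The signs in (A.6) for $j_a\le j<j_b$ are therefore unchanged when $\hat D(T_j)$ is replaced by the single point $\bar D=\hat D(T_{j_a})$. Hence

$$V(\bar D,S_{j_a})>V(\bar D,S_{j_a+1})>\dots>V(\bar D,S_{j_b}),$$

which contradicts $S_{j_a}=S_{j_b}$. □
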